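\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[EIV regression without side information]{Confidence bands of polynomial width for multivariate errors-in-variables regression: how many responses are needed?}
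\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies nonparametric regression of $q$ responses on $d$ predictors observed with classical measurement error. No error distribution is known, and there are no validation data or repeated measurements. The measurement error may have any sub-exponential distribution, including the normal. We assume that the regression errors are ordinary smooth and independent of one another and of the other variables, that the predictors are supported on an unknown box, and that the regression function and the design density have many derivatives. If the design density is bounded away from zero and $q\ge d$, then near every regression function in an open dense set, a confidence band with finite-sample coverage has width $O(n^{-\gamma})$, where $\gamma$ tends to $1/2$ as the smoothness grows. If $q<d$ and the measurement error is normal, no polynomial rate is attainable near any nonconstant regression function. For design densities that taper smoothly to zero, $d+1$ responses suffice generically, whereas $d$ responses in general do not. In the favorable cases, polynomial rates extend to any further response that has a H\"older regression function and satisfies only a conditional mean restriction.
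\end{abstract}

\maketitle

\section{Introduction}

We study the errors-in-variables (EIV) regression model with $d$ predictors and $q$ responses,
\begin{equation}
Y=g(X)+\epsilon,\qquad W=X+U. \label{eq: model}
\end{equation}
Here $X,U\in\R^d$ and $Y,\epsilon\in\R^q$. The variables $X,U,\epsilon_1,\dots,\epsilon_q$ are mutually independent, and the errors have mean zero. The data are $n$ independent copies of $(Y,W)$, and the distributions of $X$, $U$ and $\epsilon$ are all unknown. The goal is a uniform confidence band for $g$ on a box $I$.

For $d=q=1$, Kato and Sasaki (2019) construct such bands under a conditional mean restriction on $\epsilon$. They require a sample from the distribution of $U$. They also require $U$ to be \textit{ordinary smooth}, meaning that its characteristic function decays only polynomially. They leave normal measurement error open, and point out that the minimax rate is then logarithmic (Fan and Truong, 1993). Both requirements matter in practice: the normal distribution is the most common error model, and many data sets come with no side information.

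We show that both requirements can be dropped in model (\ref{eq: model}) when the \textit{regression} errors are ordinary smooth and there are enough responses, and we determine how many are enough. For a smooth design density $f$ supported on a box, the answer is as follows.

\begin{center}
\medskip
\begin{tabular}{lccc}
\hline
Polynomial rate attainable? & $q<d$ & $q=d$ & $q>d$\\
\hline
$f$ bounded away from zero on the box & no & yes & yes\\
$f$ tapering smoothly to zero & no & no, if $g$ is a diffeomorphism & yes\\
\hline
\end{tabular}
\medskip
\end{center}

``Yes'' refers to an open dense set of smooth regression functions. Given such a function and any $\gamma<1/2$, there is a band of width $O(n^{-\gamma})$ whose coverage and width are uniform over a $C^\beta$ neighborhood of the function, for $\beta$ large enough. The exponent does not depend on the distribution of $U$, and smooth weighted averages of $g$ are estimable at the rate $n^{-1/2}$. ``No'' means that, for normal $U$ and $g$ nonconstant on $I$, no estimator has a polynomial rate uniformly over any $C^\beta$ neighborhood of $(g,f)$, whatever $\beta$ is.

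The response of main interest need not be one of the $q$ responses in (\ref{eq: model}). In the favorable cases, these responses do the work of validation data for any further response, which may be heteroscedastic or binary. This also yields a $\sqrt n$-consistent estimator of the slope in a partially linear model with mismeasured nonparametric covariates, when the relevant conditional moments are smooth. Kato and Sasaki (2019) single out that slope as difficult to estimate.

The results concern what is statistically possible. The band is conservative, its computation is a nonconvex problem, and the required smoothness is high.

\subsection{Related Literature}

The deconvolution approach to EIV regression is due to Fan and Truong (1993). Their logarithmic lower bound allows the conditional distribution of $\epsilon$ to vary with $X$, so it does not conflict with our results. Schennach (2004) and Delaigle, Hall and Meister (2008) handle unknown error distributions with repeated measurements. Guha Niyogi and Dey (2026) obtain bootstrap bands under scalar normal measurement error. Kato, Sasaki and Ura (2021) build bands in deconvolution by inverting moment restrictions, as we do.

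The closest work concerns models without side information. Schennach and Hu (2013) prove identification in (\ref{eq: model}) for $d=q=1$, outside an explicit exceptional family. Gassiat, Le Corff and Leh\'ericy (2022) prove identification for general light-tailed signals whose noise splits into two independent blocks, and we use their theorem. Their minimax rates for the signal density are logarithmic. So are the rates of Capitao-Miniconi, Gassiat and Leh\'ericy (2023) for the support of the signal, which in our model is the graph of $g$. Capitao-Miniconi and Gassiat (2023) obtain an almost parametric rate for the radius when the support is known to be a sphere. Relative to these papers, we obtain polynomial rates for a nonparametric graph of any dimension, and we locate the number of responses at which such rates become possible.

Several ingredients have precedents. Unbiased estimation of polynomials in $X$ is standard in polynomial EIV regression (Hausman et al., 1991). Deconvolution of the response, with a known error distribution, is used in unlinked monotone regression (Rigollet and Weed, 2019; Balabdaoui, Doss and Durot, 2021). Learning a blur from sharp features of the signal is familiar in imaging (Hall and Qiu, 2007). Passing from a linearized problem to a nonlinear one by interpolation is a known technique in inverse problems (Stefanov and Uhlmann, 2009). The preparation theorem and the use of unfoldings come from singularity theory (Golubitsky and Guillemin, 1973).

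\subsection{Notations and Organization}

Let $\mC=[-1,1]^d$, $\T^q=(\R/2\pi\Z)^q$ and $\br{k}=1+|k|$. A box is a product of compact intervals of positive length. We write $\|\cdot\|_r$ for the $C^r$ norm and $\|\cdot\|_I$ for the supremum norm on $I$. The letter $j$ in $x^j$ and $\partial^j$ is a multi-index, and $\partial^j$ acts on $x$. A measure or distribution $u$ applied to a function $\Phi$ is written $u[\Phi]$. We assume that bounds on $X$ and $g$ are available, and choose units so that $X\in\mC$ and $g(X)\in[-1,1]^q$.

Section \ref{sec: methodology} describes the band, Section \ref{sec: main} states the main results, Section \ref{sec: extensions} treats further responses and the partially linear model, and Section \ref{sec: conclusion} concludes. The proofs are in the Appendix.

\section{Methodology}
\label{sec: methodology}

\subsection{Motivation for the approach}

Call a function on $\R^d\times\T^q$ \textit{admissible} if it is a finite sum
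\[
Q(x,v)=\sum_j x^jQ_j(v)
\]
with sufficiently differentiable coefficients $Q_j$. If the error distributions were known, $\Ep[Q(X,g(X))]$ could be estimated at the rate $n^{-1/2}$. Removing $U$ from a polynomial takes only finitely many moments of $U$, and removing an ordinary smooth $\epsilon$ from $Q_j$ takes only finitely many derivatives.

The pair $(X,g(X))$ lies on the graph of $g$. When $q\ge d$, the level sets of $g$ are typically finite, and polynomials interpolate on finite sets. One can therefore hope that every smooth function agrees on the graph with an admissible function of bounded degree. When $q<d$, the level sets contain curves, and oscillations along these curves are visible only through $W$.

It remains to learn the error distributions. An admissible function that vanishes on the graph gives an equation for them. These equations are informative at high frequencies if the characteristic function of $g(X)$ decays slowly along some line. Slow decay is produced either by a vertex of the support at which $f$ is positive, or by a critical point of a linear combination of $g_1,\dots,g_q$. We call such a point an \textit{anchor}. When $q>d$, every point is critical for some linear combination. This is why one extra response removes the need for a sharp boundary.

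\subsection{Construction of confidence bands}

Let $\theta$ collect $g$, $f$ and the error distributions, and let $\Theta$ be the class in Assumption \ref{as: class} below, which involves a constant $B$. Choose weights $w_j>0$ with $\sum_jw_j\sup_{\theta\in\Theta}(\Ep_\theta W^{4j})^{1/2}\le1$. Let $\nu$ be the average of $N(0,I_q)$ and the probability on $\Z^q$ proportional to $\br{k}^{-2q}$. Define
\[
m(\theta)=\Big(\Ep_\theta Y,\ \big\{t\mapsto\Ep_\theta[W^je^{it\cdot Y}]\big\}_j\Big),
\qquad
\|(b,\{b_j\})\|^2=|b|^2+\sum_jw_j\int|b_j|^2d\nu,
\]
and let $\hat m$ be the sample analogue of $m(\theta)$. For $\tau\in(0,1)$, put
\[
\hat\Theta=\big\{\tilde\theta\in\Theta:\ \|\hat m-m(\tilde\theta)\|^2\le 3qB/(\tau n)\big\}.
\]
The band for the $l$-th response is
\begin{equation}
\hat C_l(x)=\Big[\inf_{\tilde\theta\in\hat\Theta}\tilde g_l(x),\ \sup_{\tilde\theta\in\hat\Theta}\tilde g_l(x)\Big],\qquad x\in I. \label{eq: band}
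\end{equation}
As a point estimator, take any $\hat\theta\in\Theta$ that minimizes $\|\hat m-m(\cdot)\|$ up to $n^{-1/2}$. There is no bandwidth, and the smoothness of the errors is not used.

\subsection{Examples}

We say that an admissible $\Omega$ \textit{represents} a function $\Phi(x,v)$ if $\Phi-\Omega$ and its gradient in $v$ vanish at $(x,g(x))$ for every $x\in\mC$.

\begin{example}[Embeddings]
\label{ex: embedding}
Suppose that $\pi(g(x))=x$ for a smooth map $\pi$ on $\T^q$. Extend $\Phi$ to all $x\in\R^d$. Then
\[
\Omega(x,v)=\Phi(\pi(v),v)+\nabla_x\Phi(\pi(v),v)\cdot(x-\pi(v))
\]
represents $\Phi$. It has degree one, and one derivative is lost.
\end{example}

\begin{example}[Finite maps]
The \textit{multiplicity} of a $C^\infty$ map $g$ at $x$ is the codimension of the ideal generated by $g_1-g_1(x),\dots,g_q-g_q(x)$ in the ring of smooth germs at $x$. The map is \textit{finite} if all its multiplicities on $\mC$ are finite. For $d=q=1$, this says that at each point some derivative of $g$ is nonzero. In higher dimensions it allows folds, cusps and self-intersections. The proof of Theorem \ref{thm: generic} shows that representations exist, with uniform bounds, for all maps near a finite map.
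\end{example}

\section{Main results}
\label{sec: main}

Fix a box $I\subset\mC$ and positive integers $\beta$ and $B$. The class $\Theta$ consists of all $\theta$ that satisfy the following assumption.

\begin{assumption}
\label{as: class}
\leavevmode
\begin{enumerate}
\item[(i)] The density $f$ of $X$ is supported on a box $\mX=\prod_r[x_r^-,x_r^+]$ with $I\subset\mX\subset\mC$. On $\mX$ it agrees with a function whose $C^\beta(\mC)$ norm is at most $B$. Moreover, $f\ge1/B$ on $I$, and $f(x)\ge\exp\{-B/\dist(x,\partial\mX)\}$ in the interior of $\mX$.
\item[(ii)] The function $g$ maps $\mC$ into $[-1,1]^q$, and $\|g\|_\beta\le B$.
\item[(iii)] The errors have mean zero, $\Ep e^{|U|/B}\le B$, and $\Ep\epsilon_l^2\le B$ for all $l$.
\item[(iv)] There are a vector $a\in\Z^q$ with $1\le|a_l|\le B$ for all $l$, and a set $\mZ\subset\mX$ of at most $B$ points at mutual distances at least $1/B$, such that $h=a\cdot g$ satisfies
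\[
\Gamma(x):=\sum_{r=1}^d(x_r-x_r^-)(x_r^+-x_r)\{\partial_rh(x)\}^2\ge\dist(x,\mZ)^2/B,\qquad x\in\mX.
\]
Some $c\in\mZ$, the anchor, has $f(c)\ge1/B$. It is either a vertex of $\mX$ with $\min_r|\partial_rh(c)|\ge1/B$, or a critical point of $h$ with $\dist(c,\partial\mX)\ge1/B$.
\item[(v)] There are $x_0,x_1\in\mX$ such that $f(x_0)\ge1/B$, $|g(x)-g(x_0)|\ge|x-x_0|^2/B$ for all $x\in\mX$, and $|\det\nabla^2h(x_1)|\ge1/B$.
\end{enumerate}
\end{assumption}

The objects $\mX,a,\mZ,c,x_0,x_1$ vary with $\theta$ and are unknown. Condition (i) allows both uniform and smoothly tapered designs. Condition (iii) permits normal, discrete and asymmetric measurement errors, dependence among the coordinates of $U$, and zeros of its characteristic function. The zeros of $\Gamma$ are the critical points of $h$ on the faces of $\mX$, so Condition (iv) is a Morse-type condition together with the existence of an anchor. Condition (v) says that one level set of $g$ is a single point and that $h$ is curved somewhere. It excludes affine $g$.

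For the width of the band we need more, but only at the true parameter. Fix integers $\alpha\ge1$ and
\[
\kappa\ge K:=8q\alpha+7d+2q+29 .
\]
Let $\Theta_0$ consist of those $\theta\in\Theta$ that satisfy the next assumption.

\begin{assumption}
\label{as: rate}
\leavevmode
\begin{enumerate}
\item[(i)] The characteristic function $\varphi_l$ of $\epsilon_l$ satisfies $|\varphi_l(k)|\ge\br{k}^{-\alpha}/B$ for all $k\in\Z$ and all $l$.
\item[(ii)] Every $\Phi\in C^\kappa(\mC\times\T^q)$ is represented by some $\Omega=\sum_{|j|\le B}x^j\Omega_j(v)$ with $\max_j\|\Omega_j\|_K\le B\|\Phi\|_\kappa$.
\end{enumerate}
\end{assumption}

Condition (i) covers Laplace and centered Gamma errors. Condition (ii) is where the number of responses enters.

The first theorem is deterministic. It says that the distribution of the unobserved pair $(X,g(X))$ depends on the observable moments in a Lipschitz manner. Let $\mu_\theta$ denote this distribution, and let $\Delta(\theta,\tilde\theta)=\|m(\theta)-m(\tilde\theta)\|$.

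\begin{theorem}[Stability]
\label{thm: stability}
Let $\beta\ge3\kappa+2d+1$. There is a constant $C$ such that, for all $\theta\in\Theta_0$ and $\tilde\theta\in\Theta$, with $\Delta=\Delta(\theta,\tilde\theta)$,
\[
|\mu_{\tilde\theta}[\Phi]-\mu_\theta[\Phi]|\le C\Delta\|\Phi\|_\kappa,\qquad
\Big|\int\omega\,(\tilde g-g)\,dx\Big|\le C\Delta\|\omega\|_\kappa,\qquad
\|\tilde g-g\|_I\le C\Delta^{\beta/(\beta+\kappa+d)} .
\]
Here $\Phi\in C^\kappa(\mC\times\T^q)$ is arbitrary, and $\omega\in C^\kappa(\R^d)$ is any function supported in $I$.
\end{theorem}

\begin{theorem}[Validity and width of the band]
\label{thm: band}
For every $n$ and $\theta\in\Theta$, the event $\{\theta\in\hat\Theta\}$ has probability at least $1-\tau$. On this event, $g_l(x)\in\hat C_l(x)$ for all $x\in I$ and all $l$. If $\theta\in\Theta_0$ and $\beta\ge3\kappa+2d+1$, then on the same event the supremum width of (\ref{eq: band}) is at most
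\[
C(\tau n)^{-\gamma},\qquad\gamma=\frac{\beta}{2(\beta+\kappa+d)},
\]
where $C$ does not depend on $n$, $\tau$ or $\theta$. For such $\beta$, uniformly over $\Theta_0$, we also have $\|\hat g-g\|_I=O_\Pr(n^{-\gamma})$, and the plug-in estimators of $\mu_\theta[\Phi]$ and $\int\omega g\,dx$ have errors $O_\Pr(n^{-1/2})$.
\end{theorem}

The next theorem shows that the geometric conditions are generic when there are enough responses. In this theorem and the following one, $f_*$ is a density that is $C^\infty$ on a box $\mX$ and satisfies Assumption \ref{as: class}(i) for large $B$. Let $\mathcal G$ be the set of $C^\infty$ maps from $\mC$ into $(-1,1)^q$, with the $C^\infty$ topology.

\begin{theorem}[Enough responses]
\label{thm: generic}
Suppose that either
\begin{enumerate}
\item[(a)] $q\ge d$ and $f_*>0$ on the closed box $\mX$, or
\item[(b)] $q\ge d+1$.
\end{enumerate}
Then $\mathcal G$ has an open dense subset with the following property. For each $g_*$ in it and each $\alpha$, there are $\kappa\ge K$, $\delta>0$ and $B_0$ such that Assumptions \ref{as: class}(iv)--(v) and \ref{as: rate}(ii) hold whenever $\|g-g_*\|_\kappa\le\delta$, $f$ has support $\mX$ with $f\ge f_*/2$, and $B\ge B_0$.
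\end{theorem}

The number $\kappa$ does not depend on $\beta$. Taking $\beta$ and then $B$ large therefore gives any exponent $\gamma<1/2$, uniformly over a $C^\beta$ neighborhood of $g_*$ and over all error distributions allowed by Assumptions \ref{as: class}(iii) and \ref{as: rate}(i). The last theorem shows that neither count of responses can be lowered.

\begin{theorem}[Too few responses]
\label{thm: lower}
Let $U\sim N(0,I_d)$, and let $g_*\in\mathcal G$ be nonconstant on $I$. Fix any $\beta$ and any $\gamma>0$. In each of the two cases below, there are models $\theta_n^\pm$ such that $(g_n^\pm,f_n^\pm)$ agrees with $(g_*,f_*)$ outside $I$ and converges to it in $C^\beta$,
\[
\|g_n^+-g_n^-\|_I\ge n^{-\gamma}\quad\text{for large }n,
\]
and the total variation distance between the two distributions of the sample tends to zero.
\begin{enumerate}
\item[(a)] The regression errors have given distributions, the same in both models, and all but at most $d-1$ of them are nondegenerate normal. This includes $q<d$ with arbitrary regression errors.
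\item[(b)] We have $q=d$, $g_*$ is a diffeomorphism onto its image, and $f_*$ extended by zero is $C^\infty$ on $\R^d$. The regression errors are part of $\theta_n^\pm$, and they satisfy Assumptions \ref{as: class}(iii) and \ref{as: rate}(i) with $\alpha=2$ and a fixed $B$.
\end{enumerate}
\end{theorem}

In these cases no estimator, and no band with asymptotic coverage above $1/2$, has a locally uniform polynomial rate. Case (a) holds even when all error distributions are known. It also shows that responses with normal errors do not count toward the threshold. In Case (b), representations exist by Example \ref{ex: embedding}, but there is no anchor.

\begin{remark}[Smoothness and constants]
We have not optimized the smoothness requirement. For $d=q=1$, Laplace regression errors and an embedding $g$, it reads $\beta\ge168$. The exponent $\gamma$ is at least $1/3$ under the stated conditions, but we do not claim that it is optimal for finite $\beta$. The constant $C$ comes from a compactness argument and is not explicit. It is not needed to construct the band, which depends only on $\beta$, $B$, $I$, $\tau$ and the weights.
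\end{remark}

\section{Extensions}
\label{sec: extensions}

\subsection{Responses that satisfy only a conditional mean restriction}

Suppose that we also observe a scalar $Y_0$ with
\begin{equation}
\Ep[Y_0\mid X,U,\epsilon]=g_0(X),\qquad\Ep Y_0^4\le B. \label{eq: further}
\end{equation}
Assume that $g_0$ has H\"older norm of order $s\in(0,\beta]$ at most $B$ on $\mC$. No geometric condition is imposed on $g_0$. Add $g_0$ to the parameter, add the moments $\Ep[Y_0W^je^{it\cdot Y}]=\Ep[g_0(X)W^je^{it\cdot Y}]$ to $m$ with the same weights, and replace $3qB$ by $4qB$ in $\hat\Theta$.

\begin{theorem}
\label{thm: further}
Let $\theta\in\Theta_0$ and $\beta\ge3\kappa+2d+1$. With probability at least $1-\tau$, the resulting band contains $g_0$ on $I$ and has supremum width at most $C(\tau n)^{-s/\{2(s+\kappa+d)\}}$. The plug-in estimator of $\Ep[Y_0\phi(X)]$ has error $O_\Pr(n^{-1/2})$, uniformly over $\|\phi\|_\kappa\le1$.
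\end{theorem}

\subsection{Partially linear model}

Suppose that we observe $(Y_0,Z)$ together with $(Y,W)$, where
\[
Y_0=Z^Tb+g_0(X)+e,\qquad\Ep[e\mid X,Z,U,\epsilon]=0,
\]
and $(X,Z)$ is independent of $(U,\epsilon)$. The vector $Z$ may be discrete or continuous.

\begin{corollary}
\label{cor: plm}
Let $\theta\in\Theta_0$ and $\beta\ge3\kappa+2d+1$. Suppose that the entries of $Y_0$, $Z$, $ZY_0$ and $ZZ^T$ have fourth moments at most $B$, and that their conditional means given $X$ have $C^\kappa(\mC)$ norms at most $B$. If $\Var(Z\mid X=x)$ is nonsingular on $I$, then there is an estimator with $\hat b-b=O_\Pr(n^{-1/2})$.
\end{corollary}

\section{Conclusion}
\label{sec: conclusion}

With independent ordinary smooth regression errors and highly smooth, generic regression functions, neither normal measurement error nor the absence of side information forces logarithmic rates. For designs on a box, $d$ responses are enough when the design density is bounded away from zero, and $d+1$ are enough when it tapers. Neither number can be reduced in general. Three questions remain open: the optimal exponent at moderate smoothness, an efficient algorithm, and bands with asymptotically exact coverage.

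\appendix

\section{Proofs}

The symbol $\lesssim$ hides constants that may depend on the class constants and on the degrees of the polynomials involved, but not on $\theta$, $\tilde\theta$ or a frequency.

\subsection{Technical tools}

\begin{lemma}[Identification]
\label{lem: identification}
Consider two compactly supported distributions on $\R^d\times\R^q$. Suppose that the characteristic function of each, extended to complex arguments, does not vanish identically on any set $\{z\}\times\mathbb C^q$ or $\mathbb C^d\times\{t\}$. Convolve each with a noise distribution that is a product of a distribution on $\R^d$ and one on $\R^q$. If the two convolutions coincide, then so do the two signal distributions and the two noise distributions, up to a translation.
\end{lemma}

\begin{proof}
This is a special case of Theorem 1 in Gassiat, Le Corff and Leh\'ericy (2022), in the numbering of the arXiv version.
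\end{proof}

\begin{lemma}[Preparation theorem and finite maps]
\label{lem: malgrange}
Let $\mathcal E_p$ be the ring of smooth germs at $p$, with maximal ideal $\mathfrak m_p$.
\begin{enumerate}
\item[(i)] Let $\pi$ be a smooth map with $\pi(p)=p'$, and let $\mathcal A$ be a finitely generated $\mathcal E_p$-module. If $\mathcal A/\mathfrak m_{p'}\mathcal A$ is finite dimensional, then $\mathcal A$ is finitely generated over $\mathcal E_{p'}$. A finitely generated $\mathcal E_{p'}$-module $\mathcal A$ is generated by any elements whose images span $\mathcal A/\mathfrak m_{p'}\mathcal A$.
\item[(ii)] A point of finite multiplicity $r$ has a neighborhood in which all multiplicities are at most $r$ and each level set has at most $r$ points. If $q\ge d$, the finite maps are open and dense in $\mathcal G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Malgrange's theorem together with Nakayama's lemma, and the density in (ii) is Tougeron's theorem. See Sections IV.3 and VII.2 of Golubitsky and Guillemin (1973). Openness follows from the compactness of $\mC$, since having multiplicity at most $r$ is an open condition on a finite Taylor expansion.
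\end{proof}

\begin{lemma}[Oscillatory integrals]
\label{lem: oscillatory}
Let $\theta\in\Theta$, $5(d+1)\le N<\beta$, and $\|u\|_N\lesssim1$.
\begin{enumerate}
\item[(i)] If $|u(x)|\lesssim|x-z|^N$ for every $z\in\mZ$, then $|\int_\mX e^{ith}u\,dx|\lesssim\br{t}^{-N/5}$.
\item[(ii)] If this bound on $u$ holds for every $z\in\mZ\setminus\{c\}$, and $|u(c)|\gtrsim1$, then $|\int_\mX e^{ith}u\,dx|\gtrsim|t|^{-d}$ for all $|t|$ above a constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). Let $|t|\ge1$ and $\delta=|t|^{-1/5}$. Split $u$ by a smooth cutoff into a part supported within distance $\delta$ of $\mZ$ and a part vanishing within distance $\delta/2$. The first part contributes $O(\delta^N)$.

For the second part, use the vector field $V=\sum_r(x_r-x_r^-)(x_r^+-x_r)(\partial_rh)\partial_r$. It is tangent to $\partial\mX$ and satisfies $Ve^{ith}=it\Gamma e^{ith}$. An integration by parts therefore replaces the amplitude $u$ by $-\mathrm{div}(uV/\Gamma)/(it)$, with no boundary term. On the support we have $\Gamma\gtrsim\delta^2$, so each factor $1/\Gamma$ and each derivative costs $O(\delta^{-2})$. After $N$ steps the bound is $O((|t|\delta^4)^{-N})=O(|t|^{-N/5})$.

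(ii). By (i), up to an error $O(|t|^{-d-1})$, we may assume that $u$ is supported in a small fixed neighborhood of $c$. If $c$ is a vertex, every $\partial_rh$ is bounded away from zero there. Integrating by parts in each coordinate in turn gives a leading term of modulus $|u(c)|/\prod_r|t\,\partial_rh(c)|$ and an error $O(|t|^{-d-1})$.

If $c$ is an interior critical point, the bound on $\Gamma$ gives $|\nabla h(x)|\gtrsim|x-c|$ near $c$. The stationary phase formula (H\"ormander, 1990, Theorem 7.7.5) then gives a leading term of modulus $(2\pi/|t|)^{d/2}|\det\nabla^2h(c)|^{-1/2}|u(c)|$ and a uniform error $O(|t|^{-d/2-1})$.
\end{proof}

\begin{lemma}[Isolating a point]
\label{lem: isolate}
Suppose that $f$ and $g$ are bounded in $C^1(\mX)$ and satisfy Assumption \ref{as: class}(v). For every $R\ge1$ there is $\psi\in C^\infty(\T^q)$ with $\|\psi\|_\kappa\lesssim R^{2\kappa}$ such that $F_\psi(z)=\int e^{z\cdot x}\psi(g(x))f(x)dx$ satisfies
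\[
|F_\psi(z)|\gtrsim R^{-2d}|e^{z\cdot x_0}|,\qquad z\in\mathbb C^d,\ |z|\le R .
\]
\end{lemma}

\begin{proof}
Take $0\le\psi\le1$ equal to one within distance $1/(8BR^2)$ of $g(x_0)$ and supported within twice that distance. Where $\psi(g)f\ne0$ we have $|x-x_0|\le1/(2R)$, and hence $\operatorname{Re}e^{z\cdot(x-x_0)}\ge1/2$. Moreover, $\psi(g)f\ge1/(2B)$ on the part of $\mX$ within a distance of order $R^{-2}$ of $x_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm: stability}}

Put
\[
A=q\alpha,\qquad N=5(A+d+4),\qquad\rho=3A+2d+q+8,
\]
so that $K=N+\rho+q+1$. Objects belonging to $\tilde\theta$ carry a tilde. Let $\mu=\mu_\theta$, $D=\tilde g-g$ and $M(z)=\Ep e^{z\cdot U}$. We compare the error distributions through
\[
T_l=\tilde\varphi_l/\varphi_l\ \text{ on }\Z,\qquad T(k)=\prod_lT_l(k_l),\qquad\eta=T-1,\qquad\tilde M(z)/M(z)=\sum_js_jz^j .
\]
Then $|T_l(k)|\lesssim\br{k}^\alpha$ and $\eta(0)=0$. Each $s_j$ is bounded, $s_0=1$, and $s_j=0$ for $|j|=1$.

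Let $e_k(y)=e^{ik\cdot y}$. For a sequence $\xi$ on $\Z^q$ and a function $\psi=\sum_k\psi_ke_k$, write $|\xi|_r=\sup_k\br{k}^{-r}|\xi(k)|$ and $\xi[\psi]=\sum_k\xi(k)\psi_k$. The decay of Fourier coefficients gives
\begin{equation}
|\xi[e_k\psi]|\lesssim|\xi|_r\br{k}^r\|\psi\|_{r+q+1}. \label{eq: pairing}
\end{equation}
For admissible $Q$, let $\|Q\|=\max_j\|Q_j\|_K$ and $\tilde H_Q(y)=\int Q(x,\tilde g(x)+y)\tilde f(x)dx$. Fix a smooth $2\pi$-periodic function $\iota$ with $\iota(v)=v$ on $[-2,2]$.

\textbf{Step 1} (A comparison identity). Let $F(z,k)=\Ep e^{z\cdot W+ik\cdot Y}$. By independence, for $z$ near zero,
\[
\frac{\tilde F(z,k)-F(z,k)}{M(z)\prod_l\varphi_l(k_l)}
=T(k)\frac{\tilde M(z)}{M(z)}\int e^{z\cdot x+ik\cdot\tilde g}\tilde f\,dx-\int e^{z\cdot x+ik\cdot g}f\,dx .
\]
Each Taylor coefficient in $z$ of the left side is $O(\Delta\br{k}^{A+q})$. Comparing coefficients gives, for $Q=x^je_k(v)$,
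\begin{equation}
(\tilde\mu-\mu)[Q]+\eta[\tilde H_Q]+\sum_{|j'|\ge2}s_{j'}T[\tilde H_{\partial^{j'}Q}]=\mathcal R(Q), \label{eq: identity}
\end{equation}
where $\mathcal R(Q)=O(\Delta\br{k}^{A+q})$. Expanding the coefficients of $Q$ in Fourier series extends (\ref{eq: identity}) to every admissible $Q$ with $\|Q\|<\infty$, with
\[
|\mathcal R(e_kQ)|\lesssim\Delta\br{k}^{A+q}\|Q\| .
\]

Let $L=2(N+1)(B+1)$, and define
\[
\mN=\Delta+\max_{2\le|j|\le L}|s_j|+|\eta|_\rho,\qquad\mW=\sup_{\|\Phi\|_\kappa\le1}|(\tilde\mu-\mu)[\Phi]| .
\]
Steps 2--6 prove that
\begin{equation}
\mN+\mW\lesssim\Delta . \label{eq: goal}
\end{equation}
Suppose that this fails. Then there is a sequence of pairs $(\theta,\tilde\theta)$ along which $\Delta/(\mN+\mW)\to0$. We suppress its index and pass to subsequences freely. Since $\mN+\mW$ is bounded, $\Delta\to0$.

\textbf{Step 2} (The two models have the same limit). We may assume that the boxes converge, that $g$, $\tilde g$ and the extensions of $f$, $\tilde f$ converge in $C^{\beta-1}(\mC)$, that $a$ and $\tilde a$ are constant, and that the error distributions converge weakly. By uniform integrability, the means of the errors and all moments of $U$ and $\tilde U$ converge as well.

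The two limits have the same moments $\Ep[W^je^{it\cdot Y}]$ for all $j$ and almost all $t$, and hence for all $t$. Since $W$ has an exponential moment, they give the same distribution of $(W,Y)$.

Both limits satisfy the hypothesis of Lemma \ref{lem: identification}. Indeed, for fixed complex $t$, the function $e^{it\cdot g}f$ is nonzero and so has a nonzero Fourier transform. For fixed complex $z$, if $\int e^{z\cdot x+ik\cdot g}f\,dx$ vanished for all $k\in\Z^q$, then $F_\psi(z)$ would vanish for all smooth $\psi$, contrary to Lemma \ref{lem: isolate}. The errors have mean zero, so the translation in Lemma \ref{lem: identification} is zero.

The limits therefore have the same error distributions, the same box and density, and the same regression function on that box. It follows that
\begin{equation}
T(k)\to1\ \text{ for each }k,\qquad\|D\|_{C^\kappa(\tilde\mX)}\to0 . \label{eq: consistency}
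\end{equation}

\textbf{Step 3} (The latent distribution). Let $\Omega$ represent $\Phi$ as in Assumption \ref{as: rate}(ii). Then $\mu[\Phi-\Omega]=0$, and Taylor's formula gives $|(\Phi-\Omega)(x,\tilde g(x))|\lesssim|D(x)|^2\|\Phi\|_\kappa$. Applying (\ref{eq: identity}) and (\ref{eq: pairing}) to $\Omega$, we obtain
\[
\mW\lesssim\mN+\int|D|^2\tilde f\,dx .
\]
By (\ref{eq: consistency}), the restriction of $D$ to the box $\tilde\mX$ has an extension $\phi$ to $\mC$ with $\|\phi\|_\kappa\to0$. The choice $\Phi=\sum_l\phi_l(x)\{\iota(v_l)-g_l(x)\}$ gives $\int|D|^2\tilde f\,dx=o(\mW)$. Hence
\begin{equation}
\mW\lesssim\mN,\qquad\int|D|^2\tilde f\,dx=o(\mN),\qquad\Delta=o(\mN). \label{eq: latent}
\end{equation}

\textbf{Step 4} (High frequencies). We show that
\begin{equation}
|\eta|_{\rho-1}\lesssim\mN, \label{eq: gain}
\end{equation}
which improves on the definition of $\mN$ by one power of $\br{k}$. In this step, $a,\mZ,c$ are those of $\tilde\theta$. Let
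\[
\mK=\{ta+k':\ t\in\Z,\ k'\in\Z^q,\ |k'|_\infty\le B+1\},\qquad p(x)=\prod_{z\in\mZ\setminus\{c\}}|x-z|^{2N}.
\]
Write $1_l$ for the $l$-th unit vector, and $\nabla_l\eta(k)=\eta(k+1_l)-\eta(k)$.

Expand at the anchor:
\[
e^{-ig_l(x)}=P_l(x)+\sum_{|j|=N}(x-c)^j\phi_{lj}(x).
\]
Here $P_l$ is a polynomial of degree less than $N$, and $\|\phi_{lj}\|_\kappa\lesssim1$ because $\beta\ge N+\kappa$. Let $\Omega_{lj}$ represent $\phi_{lj}$, and define
\[
R_l(x,v)=e^{iv_l}\Big\{P_l(x)+\sum_{|j|=N}(x-c)^j\Omega_{lj}(x,v)\Big\}-1 .
\]
This function is admissible and vanishes on the graph of $g$. Moreover,
\begin{equation}
R_lR_{l'}=\big(e^{i(v_l-g_l(x))}-1\big)\big(e^{i(v_{l'}-g_{l'}(x))}-1\big)+\sum_{|j|=N}(x-c)^jG_j(x,v),\qquad\|G_j\|_K\lesssim1 . \label{eq: product}
\end{equation}

Apply (\ref{eq: identity}) to $Q=e_k\,p\,R_lR_{l'}$, whose degree is at most $L$. We have $\mu[Q]=0$ and $|\tilde\mu[Q]|\lesssim\int|D|^2\tilde f\,dx$. Therefore
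\begin{equation}
|\eta[\tilde H_Q]|\lesssim\mN\br{k}^{A+q}. \label{eq: small}
\end{equation}
We now compute the left side for $k\in\mK$, using (\ref{eq: product}).

By (\ref{eq: pairing}), the function $x\mapsto\eta[e_k\,G_j(x,\tilde g(x)+\cdot)]$ has $C^N$ norm $O(\mN\br{k}^\rho)$. It is integrated against $e^{ik\cdot\tilde g}\,p\,(x-c)^j\tilde f$, and $p\,(x-c)^j$ vanishes to order $N$ on $\mZ$. By Lemma \ref{lem: oscillatory}(i), the sum in (\ref{eq: product}) contributes $O(\mN\br{k}^{\rho-N/5})$.

The first term in (\ref{eq: product}) contributes
\[
\int e^{ik\cdot\tilde g}p\tilde f\,\Big\{e^{i(D_l+D_{l'})}\eta(k+1_l+1_{l'})-e^{iD_l}\eta(k+1_l)-e^{iD_{l'}}\eta(k+1_{l'})+\eta(k)\Big\}dx .
\]
Now $\int|D|\tilde f\,dx\lesssim\mN^{1/2}$ by (\ref{eq: latent}), and
\[
|\eta(k)|\lesssim\min\{\mN\br{k}^\rho,\br{k}^A\}\le\mN^{1/2}\br{k}^{(\rho+A)/2}.
\]
This contribution therefore equals
\[
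\nabla_l\nabla_{l'}\eta(k)\int e^{ik\cdot\tilde g}p\tilde f\,dx+O\big(\mN\br{k}^{(\rho+A)/2}\big).
\]
By Lemma \ref{lem: oscillatory}(ii), the last integral has modulus $\gtrsim\br{k}^{-d}$ for large $k\in\mK$. The exponents $A+q$, $\rho-N/5$ and $(\rho+A)/2$ are all at most $\rho-A-d-4$. Together with (\ref{eq: small}), this gives
\[
|\nabla_l\nabla_{l'}\eta(k)|\lesssim\mN\br{k}^{\rho-A-4},\qquad k\in\mK .
\]
For bounded $k$ the same bound follows from the definition of $\mN$.

Every $k\in\mK$ is joined to $0$ by $O(\br{k})$ unit steps within $\mK$. Summing twice along such paths gives
\[
|\eta(k)|\lesssim\mN\br{k}^{\rho-A-2},\qquad k\in\mK.
\]
To pass from $\mK$ to $\Z^q$, we use the independence of the regression errors. The relation $T_l(k_l+1)T(k)=T_l(k_l)T(k+1_l)$ can be written as
\[
T_l(k_l+1)-T_l(k_l)=T_l(k_l)\,\eta(k+1_l)-T_l(k_l+1)\,\eta(k).
\]
Since $a_l\ne0$, every integer $t$ equals $k_l$ for some $k$ with $k,k+1_l\in\mK$ and $\br{k}\lesssim\br{t}$. Summing from $T_l(0)=1$ gives $|T_l(t)-1|\lesssim\mN\br{t}^{\rho-A-1+\alpha}$. Telescoping the product $T=\prod_lT_l$ costs a further factor $\br{k}^{A-\alpha}$. This proves (\ref{eq: gain}).

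\textbf{Step 5} (The linearized equation). By (\ref{eq: gain}), we may assume that $\eta/\mN\to\bar\eta$ in the norm $|\cdot|_\rho$. Taking $Q=x^j$ in (\ref{eq: identity}) and using $\mW\lesssim\mN$ shows, by induction on $|j|$, that $s_j=O(\mN)$ for every $j\ne0$. We may thus assume that $s_j/\mN\to\bar s_j$ for every $|j|\ge2$. Since $\Delta=o(\mN)$,
\begin{equation}
\max_{2\le|j|\le L}|\bar s_j|+|\bar\eta|_\rho=1 . \label{eq: nonzero}
\end{equation}
We may also assume that $(\tilde\mu-\mu)/\mN$ converges weak-$*$ to a continuous functional $u$ on $C^\kappa(\mC\times\T^q)$.

For the rest of Steps 5 and 6, $g,f,\mX,\mu,h$ refer to the limit of $\theta$, and $H_Q(y)=\int Q(x,g(x)+y)f(x)dx$. The functional $u$ is supported in $\mX\times\T^q$. Dividing (\ref{eq: identity}) by $\mN$ and using (\ref{eq: consistency}) gives, for every smooth admissible $Q$,
\begin{equation}
u[Q]+\bar\eta[H_Q]+\sum_{|j|\ge2}\bar s_j\,\mu[\partial^jQ]=0 . \label{eq: linear}
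\end{equation}
In addition, for smooth $\chi$ and smooth periodic $\Psi$,
\begin{equation}
u[\chi(x)\Psi(v-g(x))]=0\qquad\text{if }\Psi(0)=0\text{ and }\nabla\Psi(0)=0 . \label{eq: tangent}
\end{equation}
To see this, form the same test function with the regression function of $\theta$ before the limit is taken. These test functions converge in $C^\kappa$, and $\tilde\mu-\mu$ gives them the value $O(\int|D|^2\tilde f\,dx)=o(\mN)$.

\textbf{Step 6} (Uniqueness). Let $S(z)=\sum_{|j|\ge2}\bar s_jz^j$, which so far is only a formal series. For smooth periodic $\psi$, define
\[
w_\psi[\phi]=u[\phi(x)\psi(v)]+\bar\eta[H_{\phi\psi}].
\]
This is a distribution supported in $\mX$, with $|w_\psi[\phi]|\lesssim\|\phi\|_\kappa\|\psi\|_\kappa$. Equation (\ref{eq: linear}), for $Q=x^j\psi(v)$ and all $j$, says that
\[
S(z)F_\psi(z)=-w_\psi[e^{z\cdot x}]
\]
as power series. Choose $\psi$ from Lemma \ref{lem: isolate}. Then $S$ is the Taylor series of a function holomorphic on $|z|<R$. As $R$ is arbitrary, $S$ is entire. The choice $R=1+|z|$ gives
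\[
|S(z)|\lesssim(1+|z|)^{3\kappa+2d}\exp\Big(2\sum_r|\operatorname{Re}z_r|\Big).
\]

By the Paley--Wiener--Schwartz theorem, an entire function with such a bound is the Laplace transform of a compactly supported distribution $\Sigma$ (H\"ormander, 1990, Theorem 7.3.1). Taking $\psi=1$ shows that $\Sigma*f=-w_1$ is supported in $\mX$. The convex hulls of the supports of compactly supported distributions add under convolution (H\"ormander, 1990, Theorem 4.3.3), and the support of $f$ is $\mX$. Hence $\Sigma$ is supported in $\{0\}$, and $S$ is a polynomial of degree at most $3\kappa+2d$.

Equation (\ref{eq: linear}) now extends by density to all $Q\in C^{3\kappa+2d}(\mC\times\T^q)$. Since $g\in C^{\beta-1}$, we may take $Q=\chi(x)\Psi(v-g(x))$, with $\chi$ supported in the interior of $\mX$ and $\Psi$ as in (\ref{eq: tangent}). This yields
\begin{equation}
\bar\eta[\Psi]\int\chi f\,dx+\sum_j\bar s_j\,\mu[\partial^jQ]=0 . \label{eq: last}
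\end{equation}

Suppose that $S\ne0$. Let $r\ge2$ be its degree and $S_r$ its homogeneous part of degree $r$. Choose $\Psi(y)=(a\cdot y)^r$ near $y=0$, where $h=a\cdot g$. The sum in (\ref{eq: last}) is then $(-1)^rr!\int\chi f\,S_r(\nabla h)\,dx$. Since $\chi$ is arbitrary and $f>0$ in the interior of $\mX$, the function $S_r(\nabla h)$ is constant on $\mX$. By Assumption \ref{as: class}(v), the image of $\nabla h$ contains an open set. Thus $S_r$ is constant, a contradiction. Hence $S=0$.

By (\ref{eq: last}) and $\bar\eta(0)=0$, there is now a vector $b$ such that $\bar\eta[\Psi]=b\cdot\nabla\Psi(0)$ for all smooth $\Psi$. Take $Q=\iota(v_l)$ in (\ref{eq: linear}). Before the limit, $(\tilde\mu-\mu)[Q]$ is the difference between the two means of $Y_l$, so it is $O(\Delta)$ and $u[Q]=0$. Near zero, $H_Q(y)$ equals $y_l$ plus a constant. Hence $b_l=0$ for every $l$, and $\bar\eta=0$. This contradicts (\ref{eq: nonzero}) and proves (\ref{eq: goal}).

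\textbf{Step 7} (Conclusion). The bound on $\mW$ is the first assertion. The second follows by taking $\Phi=\omega(x)\{\iota(v_l)-g_l(x)\}/\tilde f(x)$.

For the third, fix $x\in I$ and a small $\delta>0$. Some cube of side $\delta$ with vertex $x$ lies in $I$. Let $\omega$ be a rescaled smooth kernel supported in this cube that reproduces at $x$ all polynomials of degree less than $\beta$. Then $|D(x)|\lesssim\delta^\beta+\Delta\delta^{-\kappa-d}$. Take $\delta$ to be a small multiple of $\Delta^{1/(\beta+\kappa+d)}$, or let $\delta\to0$ if $\Delta=0$. \qed

\subsection{Proof of Theorem \ref{thm: band}}

We have
\[
n\,\Ep\|\hat m-m(\theta)\|^2\le\Ep|Y|^2+\sum_jw_j\Ep W^{2j}\le q(1+B)+1\le3qB .
\]
Markov's inequality gives $\Pr(\theta\in\hat\Theta)\ge1-\tau$. On this event the band contains $g$, and $\Delta(\theta,\tilde\theta)\le2\{3qB/(\tau n)\}^{1/2}$ for every $\tilde\theta\in\hat\Theta$. Also, $\Delta(\theta,\hat\theta)\le2\|\hat m-m(\theta)\|+n^{-1/2}$. The remaining assertions follow from Theorem \ref{thm: stability}. \qed

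\subsection{Proof of Theorem \ref{thm: generic}}

Steps 1 and 2 show that Assumption \ref{as: rate}(ii) holds uniformly near every finite map $g_*$. Finite maps are open and dense by Lemma \ref{lem: malgrange}(ii). Step 3 treats the other conditions.

\textbf{Step 1} (A finite-dimensional family). Extend $g_*$ smoothly to $\R^d$. By Lemma \ref{lem: malgrange}(ii) and compactness, its multiplicities on $\mC$ and the sizes of its level sets in $\mC$ are bounded by some $r$. Choose $L_0$ so that polynomials of degree at most $L_0$ can match arbitrary Taylor expansions of order $2r$ at any $r^2$ points. Define
\[
G(x,u)=g_*(x)+\sum_{|j|\le L_0}u_jx^j,\qquad u_j\in\R^q .
\]
The map $(x,u)\mapsto(G(x,u),u)$ has the same multiplicity at $(x,u)$ as $G(\cdot,u)$ has at $x$. Hence, for $u$ in a small closed ball $\mathcal U$ about zero, $G(\cdot,u)$ has multiplicities at most $r$ on $\mC$, and its level sets in $\mC$ have at most $r^2$ points. Let $\mathcal S=\{(x,G(x,u),u):x\in\mC,\ u\in\mathcal U\}$.

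Fix $(v_0,u_0)\in\T^q\times\mathcal U$. At each point of $\mathcal S$ above $(v_0,u_0)$, take the ring of germs in $(x,v,u)$ modulo the square of the ideal generated by the functions $v_l-G_l(x,u)$. An ideal of codimension at most $r$ contains all germs that vanish to order $r$. Setting $(v,u)=(v_0,u_0)$ in this ring therefore leaves a quotient of the space of Taylor expansions of order $2r$. By Lemma \ref{lem: malgrange}(i), the direct sum of these rings is generated over the germs in $(v,u)$ by the monomials $x^j$ with $|j|\le L_0$.

Given a smooth $\Phi(x,v)$, patch its local expressions by a partition of unity in $(v,u)$. This gives a smooth function
\[
\Omega=\sum_{|j|\le L_0}x^j\Omega_j(v,u)
\]
such that $\Phi-\Omega$ and its full gradient vanish on $\mathcal S$.

The pairs $(\Phi,\Omega)$ with this property form a Fr\'echet space, which projects onto $C^\infty(\mC\times\T^q)$. By the open mapping theorem, there are $\kappa\ge K$ and $C$ such that $\Omega$ can be chosen with $\max_j\|\Omega_j\|_K\le C\|\Phi\|_\kappa$. The same holds for $\Phi\in C^\kappa$, with constant $2C$, because such a $\Phi$ is a sum of smooth functions whose $C^\kappa$ norms add up to at most $2\|\Phi\|_\kappa$.

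\textbf{Step 2} (All nearby maps). Let $\|g-g_*\|_\kappa\le\delta$. Applying Step 1 to the components of $g-g_*$ gives a map $\Lambda=(\Lambda_j)$ with $\|\Lambda\|_K\lesssim\delta$ such that
\[
g(x)-g_*(x)=\sum_jx^j\Lambda_j(v,u)\qquad\text{on }\mathcal S .
\]
For small $\delta$, the contraction principle and the implicit function theorem give a solution $u(v)\in\mathcal U$ of $u=\Lambda(v,u)$, with $C^K$ norm $O(\delta)$.

For each $x\in\mC$, the equation $v=G(x,u(v))$ also has a solution, by contraction. At that solution the last display gives $g(x)-g_*(x)=\sum_jx^ju_j(v)$, so $v=g(x)$. Thus $(x,g(x),u(g(x)))\in\mathcal S$ for all $x\in\mC$. For any $\Phi$, the function $\Omega(x,v,u(v))$ therefore represents $\Phi$ on the graph of $g$, with uniform bounds.

\textbf{Step 3} (Assumption \ref{as: class}(iv)--(v)). Call $h$ \textit{regular} if, at each zero $z$ of $\Gamma$, its Hessian along the open face containing $z$ is nonsingular and its remaining partial derivatives are nonzero. Near such a point, $\Gamma$ is bounded below by a multiple of the distance to the face plus the squared tangential gradient, and hence by a multiple of $|x-z|^2$. A regular $h$ therefore satisfies the inequality in (iv), with $\mZ$ the finite zero set of $\Gamma$. By the implicit function theorem, regularity and the constants persist under small $C^3$ perturbations.

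Applying Sard's theorem on each face shows that $h(x)+\lambda\cdot x$ is regular for almost every $\lambda\in\R^d$. Any perturbation of $h$ can be realized by perturbing $g$ in the direction $a$.

In Case (a), take $a=(1,\dots,1)$. Adding a small multiple of $|x|^2$ makes $\nabla^2h$ nonsingular at some point. For almost every $\lambda$, the function $h(x)+\lambda\cdot x$ is regular and has a unique minimizer $x_0$ on $\mX$, since its minimum value is concave in $\lambda$ and so almost everywhere differentiable. A regular function grows at least quadratically away from a unique minimizer, which gives (v). Any vertex is an anchor. All these properties are open.

In Case (b), let $x_0$ be the center of $\mX$. Since $q>d$, some nonzero linear combination of the $g_l$ is critical at $x_0$. Approximate its direction by that of an integer vector $a$ with nonzero entries. A small linear and quadratic perturbation of $g$ makes $x_0$ a nondegenerate critical point of $a\cdot g$. A still smaller linear perturbation makes $a\cdot g$ regular and leaves such a point nearby. This point serves as both $c$ and $x_1$, and these properties are open.

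It remains to verify the first part of (v) in Case (b). After a small linear perturbation, $g$ is an embedding on a closed ball $O$ about $x_0$. Add $\lambda\chi$, where $\chi$ is smooth and supported in $O$, $\chi(x_0)=1$, and $\lambda\in\R^q$ is small. The map is still an embedding on $O$. The set $g(\mX\setminus O)$ is null in $\R^q$, so it misses $g(x_0)+\lambda$ for almost every $\lambda$. The perturbed map then satisfies $|g(x)-g(x_0)|\gtrsim|x-x_0|$ on $\mX$, which is again an open property. \qed

\subsection{Proof of Theorem \ref{thm: lower}}

Choose a small open set $O$ in the interior of $I$, and a unit vector $b$ along which the derivative of $g_*$ does not vanish on $O$. Let $t(x)$ be a smooth function with nonzero gradient on $O$, specified below, and let $\chi\in C_c^\infty(O)$ equal one on some ball. For large $\lambda$, define
\[
F_\pm(x)=x\pm\lambda^{-\beta-2}\chi(x)\cos\{\lambda t(x)\}\,b .
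\]
These are diffeomorphisms that converge to the identity in $C^{\beta+1}$.

Let $X_*$ have density $f_*$. In model $\pm$, the predictor is $F_\pm(X_*)$ and the regression function is $g^\pm=g_*\circ F_\pm^{-1}$. In both models $Y=g_*(X_*)+\epsilon$. We have $(g^\pm,f^\pm)\to(g_*,f_*)$ in $C^\beta$, and a first-order expansion gives $\|g^+-g^-\|_I\gtrsim\lambda^{-\beta-2}$.

We show that the total variation distance for one observation is $O(\lambda^{-N})$ for every $N$. The theorem then follows with $\lambda=n^{2/N}$ and $N>2(\beta+2)/\gamma$.

(a). Let $g^{(1)}$ collect the at most $d-1$ components of $g_*$ whose errors are not nondegenerate normal, and let $Y^{(2)}$ collect the other responses. Shrink $O$ so that $g^{(1)}$ has constant rank there. By the rank theorem, we may choose coordinates $(t,y)\in\R\times\R^{d-1}$ on $O$ in which $g^{(1)}$ depends only on $y$.

Write $f_*=\chi_1f_*+(1-\chi_1)f_*$, where $\chi_1\in C_c^\infty(O)$ takes values in $[0,1]$ and equals one on the support of $\chi$. The second part contributes equally to both models. For the first part it suffices to compare the densities of $(y(X_*),W,Y^{(2)})$. At a point $z$, they have the form
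\[
\int J(t,z,\pm\cos\lambda t)\,dt .
\]
Here $J(t,z,\zeta)$ is smooth and compactly supported in $t$. Because the errors involved are normal, $\sup_{|\zeta|\le1}|\partial_t^NJ|$ has an integral over $(t,z)$ that is bounded uniformly in $\lambda$.

The periodic function $\vartheta\mapsto J(t,z,\cos\vartheta)-J(t,z,-\cos\vartheta)$ has mean zero. Integrating by parts $N$ times, using its successive mean-zero antiderivatives in $\vartheta$, bounds the $L^1$ distance by $O(\lambda^{-N})$.

(b). Let $t$ be the first component of $g_*$. The density of $g_*(X_*)$ is in $C_c^\infty(\R^d)$. The density of $(g_*(X_*),W)$ in model $\pm$ therefore has the form $J(v,w,\pm\cos\lambda v_1)$, where $\sup_{|\zeta|\le1}|\partial_{v_1}^NJ(v,w,\zeta)|$ has an integral bounded uniformly in $\lambda$.

Take a smooth odd function $\Lambda$ that vanishes near zero and satisfies $\Lambda(y+1)=\Lambda(y)+\pi$. Expand
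\[
e^{i\Lambda(y)}=\sum_{r\text{ odd}}c_re^{i\pi ry}.
\]
The $c_r$ are real and decay faster than any power. Since the left side equals one near zero, $\sum_rc_r=1$ and $\sum_rc_rr^k=0$ for all $k\ge1$. Let $\varpi$ be the signed measure with mass $c_r$ at $\pi r/\lambda$. Its Fourier transform has modulus one.

Convolving the density in model $-$ with $\varpi$, in the variable $v_1$, gives
\[
\sum_rc_r\,J\big(v-(\pi r/\lambda)1_1,\ w,\ +\cos\lambda v_1\big).
\]
By Taylor's formula and the vanishing moments, this is within $O(\lambda^{-N})$ of the density in model $+$, in $L^1$.

It remains to absorb $\varpi$ into an error distribution. The density
\[
p(y)=\tfrac14e^{-|y|}+\frac{1}{\pi(1+y^2)^2}
\]
has mean zero, variance $3/2$, and characteristic function at least $\{2(1+k^2)\}^{-1}$ at $k$. It satisfies $|p(y-z)-p(y)|\lesssim|z|(1+|z|)^4p(y)$, so $p*\varpi=\{1+O(1/\lambda)\}p$ uniformly.

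For large $\lambda$, $p*\varpi$ is thus a probability density. It has the same mean and variance as $p$, and its characteristic function has the same modulus. Give $\epsilon_1$ this density in model $-$, and give every other regression error in either model the density $p$. The two distributions of $(Y,W)$ are then within $O(\lambda^{-N})$ in total variation. \qed

\subsection{Proofs of Theorem \ref{thm: further} and Corollary \ref{cor: plm}}

Let $\Delta$ denote the distance based on the enlarged set of moments. It dominates the original distance. By the Cauchy--Schwarz inequality, the new moments add at most $B^{1/2}$ to $n\,\Ep\|\hat m-m\|^2$, so coverage follows as before.

By (\ref{eq: further}), Step 1 in the proof of Theorem \ref{thm: stability} remains valid with $f,\tilde f$ replaced by $g_0f,\tilde g_0\tilde f$. Apply it to a function $\Omega$ that represents $\phi(x)$. Together with (\ref{eq: goal}), this gives
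\[
\Big|\int\phi\,(\tilde g_0\tilde f-g_0f)\,dx\Big|\lesssim\Big(\Delta+\int|D|^2\tilde f\,dx\Big)\|\phi\|_\kappa\lesssim\Delta\|\phi\|_\kappa .
\]
The last step is Theorem \ref{thm: stability} with $\Phi=\sum_l\{\iota(v_l)-g_l(x)\}^2$. This proves the assertion about $\Ep[Y_0\phi(X)]$.

The kernel argument of Step 7 now bounds both $\|\tilde g_0\tilde f-g_0f\|_I$ and $\|\tilde f-f\|_I$ by a multiple of $\Delta^{s/(s+\kappa+d)}$. Since $\tilde f\ge1/B$ on $I$, the same bound holds for $\|\tilde g_0-g_0\|_I$. This proves Theorem \ref{thm: further}.

For the corollary, each entry $V$ of $Y_0,Z,ZY_0,ZZ^T$ satisfies (\ref{eq: further}). Add all of their conditional means to the parameter, each ranging over the $C^\kappa$ ball of radius $B$, and write $F_V=f\,\Ep[V\mid X=\cdot\,]$. For a nonzero smooth $\omega\ge0$ supported in $I$,
\[
\int\omega\,(fF_{ZY_0}-F_ZF_{Y_0})\,dx=\Big\{\int\omega\,(fF_{ZZ^T}-F_ZF_Z^T)\,dx\Big\}\,b .
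\]
The matrix on the right equals $\int\omega f^2\Var(Z\mid X=x)\,dx$, which is nonsingular.

Each integral is a sum of terms $\int\omega FF'\,dx$. The plug-in error of such a term is
\[
\int\omega\hat F'(\hat F-F)\,dx+\int\omega F(\hat F'-F')\,dx .
\]
This is $O_\Pr(n^{-1/2})$, because $\omega\hat F'$ and $\omega F$ are bounded in $C^\kappa$. Solving the plug-in equation gives $\hat b$. \qed

\begin{thebibliography}{99}

\bibitem{BDD} Balabdaoui, F., Doss, C. R. and Durot, C. (2021). Unlinked monotone regression. \textit{J. Mach. Learn. Res.} 22. arXiv:2007.00830.

\bibitem{CG} Capitao-Miniconi, J. and Gassiat, \'E. (2023). Deconvolution of spherical data corrupted with unknown noise. \textit{Electron. J. Stat.} 17.

\bibitem{CGL} Capitao-Miniconi, J., Gassiat, \'E. and Leh\'ericy, L. (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

\bibitem{DHM} Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. \textit{Ann. Statist.} 36, 665--685.

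\bibitem{FT} Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \textit{Ann. Statist.} 21, 1900--1925.

\bibitem{GLL} Gassiat, \'E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \textit{Ann. Statist.} 50, 303--323. arXiv:2006.14226.

\bibitem{GG} Golubitsky, M. and Guillemin, V. (1973). \textit{Stable Mappings and Their Singularities}. Springer.

\bibitem{GD} Guha Niyogi, P. and Dey, P. (2026). Nonparametric regression with measurement error in Banach spaces. arXiv:2609.14844.

\bibitem{HQ} Hall, P. and Qiu, P. (2007). Blind deconvolution and deblurring in image analysis. \textit{Statist. Sinica} 17, 1483--1509.

\bibitem{HNIP} Hausman, J. A., Newey, W. K., Ichimura, H. and Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. \textit{J. Econometrics} 50, 273--295.

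\bibitem{Ho} H\"ormander, L. (1990). \textit{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

\bibitem{KS} Kato, K. and Sasaki, Y. (2019). Uniform confidence bands for nonparametric errors-in-variables regression. \textit{J. Econometrics} 213, 516--555. arXiv:1702.03377.

\bibitem{KSU} Kato, K., Sasaki, Y. and Ura, T. (2021). Robust inference in deconvolution. \textit{Quant. Econ.} 12, 109--142.

\bibitem{RW} Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. \textit{Inf. Inference} 8, 691--717.

\bibitem{Sc} Schennach, S. M. (2004). Nonparametric regression in the presence of measurement error. \textit{Econometric Theory} 20, 1046--1093.

\bibitem{SH} Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \textit{J. Amer. Statist. Assoc.} 108, 177--186.

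\bibitem{SU} Stefanov, P. and Uhlmann, G. (2009). Linearizing non-linear inverse problems and an application to inverse backscattering. \textit{J. Funct. Anal.} 256, 2842--2866.

\end{thebibliography}

\end{document}
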